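# Single-Snapshot Virtual Array Completion for Generic Directions and Arbitrary Amplitudes: A Residue-Class Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Toeplitz rank minimization completes the virtual array of a $2M$-sensor nested array from one noiseless snapshot, for all configurations of $K$ real-amplitude sources, if and only if $K\le M$. The known counterexamples choose both the directions and the amplitudes. We ask what happens when only one of the two can be chosen adversarially. For any $P$-sensor array on the half-wavelength grid, with its first sensor as phase reference, and for $3K<2P-1$, we give a necessary and sufficient condition under which almost every set of directions is recovered for all real amplitudes. It requires at least $K$ positions of the mirrored array to lie outside every residue class, and it needs no uniform segment. For the nested array, the answer depends on parity. If $M$ is odd, the limit stays at $M$. If $M$ is even, recovery holds for $3K<4M-1$ and fails on an open set of directions for $3K>4M-1$. If instead the directions are arbitrary and the amplitudes are generic, the limit is exactly $2M-1$.**

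***Index Terms*—Sparse arrays, nested arrays, array interpolation, Toeplitz completion, identifiability, exponential sums.**

## I. Introduction

Sparse arrays such as nested [1] and coprime [2] arrays span a large aperture with few sensors. When only one snapshot is available, the missing measurements can be sought by minimizing the rank of a Toeplitz matrix. Sarangi, Hücümenoğlu and Pal [3] found the worst-case limit of this method for real amplitudes: a nested array with $2M$ sensors handles every configuration of $K$ sources exactly when $K\le M$. Their recovery proof uses only the inner uniform linear array (ULA). Their counterexample for $M<K\le 2M$ has equispaced frequencies and equal amplitudes. It therefore does not tell us whether sources in ordinary positions can ever be confused, or whether the outer sensors help.

Existing identifiability results do not decide this. Wax and Ziskind [4] treat fixed directions and almost all amplitudes, under a linear independence hypothesis on the steering vectors (see [5] for a version in terms of the spark). Thinned arrays have dependent steering vectors [6]. These dependencies can be enumerated or characterized for a given array [7], [8], but a bound based on the spark is governed by the worst of them. The beampattern analysis in [9] concerns one positive source in noise.

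When directions and amplitudes are *both* generic, uniqueness below the parameter count follows from the theory of secant varieties of curves [10]. That theory allows every set of directions to have some bad amplitudes. Excluding them is a question about families of dependent points on a curve. Dimension bounds for such families appear in [11], [12], [13], but we know of none that gives the criterion below.

**Our contributions:** All results concern one noiseless snapshot.

1) For every $P$-sensor array on the grid and $3K<2P-1$, we determine when almost all directions are recovered for *all* real amplitudes (Theorem 1). The only obstruction is that too many sensors lie in one residue class.

2) For the nested array, this limit is $M$ for odd $M$ and about $4M/3$ for even $M$ (Theorem 2). We leave one case undecided, namely $3K=4M-1$, which arises for even $M$ only when $M\equiv4 \pmod 6$.

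3) For *every* set of directions and almost all real amplitudes, the nested array recovers $2M-1$ sources, and this is optimal (Theorem 3).

The main tool is a rigidity property of exponential sums with many integer zeros (Proposition 1). It is modeled on Clifford's theorem for algebraic curves [14], and its proof uses Terracini's classical idea of differentiating a family of linear relations.

**Notations:** $\mathcal T_N(\mathbf u)$ is the Hermitian Toeplitz matrix with first column $\mathbf u$. For a finite set $\mathbb E\subset\mathbb Z$ and $\omega\in\mathbb C$, let $\mathbf a_{\mathbb E}(\omega)=[e^{j\omega d}]_{d\in\mathbb E}$. The matrix $\mathbf A_{\mathbb E}(\boldsymbol\omega)$ has columns $\mathbf a_{\mathbb E}(\omega_k)$. We drop the subscript when the set is clear. Frequencies are identified modulo $2\pi$, and primes denote derivatives in $\omega$.

## II. Problem Formulation

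Let $\mathbb U=\{0,\dots,N-1\}$, and let $\mathbb S\subseteq\mathbb U$ be a set of $P$ sensor positions containing $0$ and $N-1$. The nested array has $P=2M$, $N=M(M+1)$ and
$$\mathbb S_{\rm nest}=\{0,\dots,M\}\cup\{m(M+1)-1\}_{m=2}^{M},\qquad M\ge2 .$$
Throughout, there are $K<N$ sources with distinct real frequencies $\omega_k$ and nonzero real amplitudes $x_k$. Put
$$y(d)=\sum_{k=1}^K x_ke^{j\omega_kd},\qquad \mathbf y_{\rm full}=[y(d)]_{d\in\mathbb U}.$$
Then $\mathcal T_N(\mathbf y_{\rm full})$ has rank $K$. Following [3], consider
$$\min_{\mathbf u\in\mathbb C^N}\ \operatorname{rank}\mathcal T_N(\mathbf u)\quad\text{subject to}\quad u(d)=y(d),\ d\in\mathbb S. \tag{P1}$$
We say that (P1) *succeeds* if $\mathbf y_{\rm full}$ is its unique solution. We call $\boldsymbol\omega$ *safe* if (P1) succeeds for every amplitude vector $\mathbf x$.

**Key Question:** *For how many sources is almost every $\boldsymbol\omega$ safe, and which feature of the array decides this? When $\boldsymbol\omega$ is unsafe, are the bad amplitudes exceptional?*

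Since $y(-d)=y(d)^*$, the data determine $y$ on the *mirrored array* $\mathbb S^\pm=\mathbb S\cup(-\mathbb S)$, which has $2P-1$ elements. For a finite set $\mathbb E\subset\mathbb Z$, define
$$\beta(\mathbb E)=\min_{q\ge2,\ a\in\mathbb Z}\ |\mathbb E\setminus(a+q\mathbb Z)|. \tag{1}$$

A competing solution of (P1) need not come from physical sources, so we need a larger class of signals. An *exponential polynomial* is a sequence
$$f(d)=\sum_{i=1}^s\sum_{l=0}^{m_i-1}c_{il}(jd)^le^{j\omega_id},\qquad c_i:=c_{i,m_i-1}\neq0, \tag{2}$$
with distinct complex *nodes* $\omega_i$. Its *order* is $\sum_im_i$. We use three standard facts.

**(F1)** A nonzero exponential polynomial of order $r$ cannot vanish at $r$ consecutive integers. In particular, two different configurations of $K<N$ sources cannot agree on all of $\{1-N,\dots,N-1\}$, so their virtual measurements differ. If they agree on $\mathbb S$, then (P1) fails for both.

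**(F2)** Fix a subspace $\mathcal A\subset\mathbb C^{\mathbb E}$ and $\mu_1,\dots,\mu_b\in\{1,2\}$ with $\dim\mathcal A+\sum\mu_i\le|\mathbb E|$. For $(\sigma_1,\dots,\sigma_b)$ in a dense open subset of $\mathbb C^b$, the vectors $\mathbf a^{(l)}(\sigma_i)$, $0\le l<\mu_i$, are independent modulo $\mathcal A$. This follows by adding one node at a time, since independent analytic functions have a nonzero Wronskian.

**(F3)** If a polynomial map from a complex quasi-affine algebraic set to $\mathbb C^g$ has Zariski-dense image, then it has a holomorphic right inverse over some polydisc. This is generic smoothness.

The following description of low-rank sequences is also classical [15].

***Lemma 1:*** Let $u$ be a sequence on $\ell$ consecutive integers, whose Hankel matrix with $\lceil \ell/2\rceil$ rows has rank $\rho<\lceil \ell/2\rceil$. Then there are $t_-,t_+\ge0$ and an exponential polynomial of order at most $\rho-t_--t_+$ that agrees with $u$, except possibly at the first $t_-$ and last $t_+$ positions.

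*Proof:* Let $\mathcal K_m$ be the space of polynomials of degree less than $m$ whose coefficient vectors annihilate every length-$m$ window of $u$. We have $\mathcal K_m+z\mathcal K_m\subseteq\mathcal K_{m+1}$ and $\mathcal K_m\cap z\mathcal K_m=z\mathcal K_{m-1}$. Hence the rank $m-\dim\mathcal K_m$ of the Hankel matrix with $m$ columns is concave in $m$. By transposition it is symmetric about $(\ell+1)/2$, so it never exceeds $\rho$.

Thus $\mathcal K_{\rho+1}$ contains a nonzero polynomial. Delete its $t_-$ lowest and $t_+$ highest zero coefficients. What remains is a recurrence of order $\rho-t_--t_+$, with nonzero end coefficients, which $u$ satisfies on the stated range. $\square$

Lemma 1 applies to $\mathcal T_N(\mathbf u)$ after reversing its columns, with $u(-d)=u(d)^*$ and $\ell=2N-1$.

## III. Guaranteed Completion for Generic Directions With an Arbitrary Array

Call complex frequencies $\omega_1,\dots,\omega_g$ *generic* if $e^{j\omega_1},\dots,e^{j\omega_g}$ are algebraically independent over $\mathbb Q$. Almost every real $\boldsymbol\omega$ is generic.

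***Theorem 1:*** Let $\mathbb S$ be any array as in Section II, and let $3K<2P-1$. If $K\le\beta(\mathbb S^\pm)$, then every generic $\boldsymbol\omega$ is safe. Conversely, if $K>\beta(\mathbb S^\pm)$, then almost every $\boldsymbol\omega$ is unsafe.

The first assertion rests on the following result.

***Proposition 1:*** Let $f\ne0$ be an exponential polynomial of order $r$ that vanishes on a set $\mathbb E$ of $n$ integers. Suppose that $g$ of its nodes are generic, and that
$$r\le2g,\qquad 2r-g<n .$$
Then $r=2g$ and $\beta(\mathbb E)<g$.

Let $\mathcal V$ be the $n$-dimensional space of functions $F(\omega)=\sum_{d\in\mathbb E}F_de^{j\omega d}$. When $F$ depends on parameters $\boldsymbol\tau$, we write $\partial_kF$ for its derivative in $\tau_k$ at fixed $\omega$.

***Lemma 2:*** Let $\mathcal W(\boldsymbol\tau)\subseteq\mathcal V$ be nonzero subspaces with a basis depending holomorphically on $\boldsymbol\tau$ in a polydisc of $\mathbb C^b$. Suppose every member of $\mathcal W(\boldsymbol\tau)$ vanishes at $\tau_1,\dots,\tau_b$. Then, on a smaller polydisc, there is a holomorphic family $G\in\mathcal W(\boldsymbol\tau)$ such that $\partial_1G,\dots,\partial_bG$ are independent modulo $\mathcal W(\boldsymbol\tau)$.

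*Proof:* Let $F_1,\dots,F_w$ be the basis, and consider the map $(\boldsymbol\tau,\boldsymbol\alpha)\mapsto\sum_\nu\alpha_\nu F_\nu$ for $\boldsymbol\alpha\ne\mathbf0$. A nonzero member of $\mathcal V$ has countably many zeros, so the fibers are countable. By the constant rank theorem, the differential is injective at a point of maximal rank. Take $G=\sum_\nu\alpha_\nu F_\nu$ with the $\boldsymbol\alpha$ of that point. $\square$

*Proof of Proposition 1:* Write $f$ as in (2), with $\omega_1,\dots,\omega_g$ generic.

**1) Deforming $f$.** The exponential polynomials with multiplicities $m_1,\dots,m_s$ that vanish on $\mathbb E$ form a quasi-affine algebraic set. In the coordinates $e^{j\omega_i}$ and $j^lc_{il}$ it is defined over $\mathbb Q$. Its projection to the first $g$ node coordinates contains an algebraically independent point, and is therefore Zariski dense.

By (F3), there is a holomorphic family of such exponential polynomials, parametrized by $\boldsymbol\tau$ in a polydisc of $\mathbb C^g$, with $\omega_k=\tau_k$ for $k\le g$. We shrink the polydisc whenever needed. Vanishing on $\mathbb E$ means that
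$$\sum_{i,l}c_{il}(\boldsymbol\tau)\,F^{(l)}(\omega_i(\boldsymbol\tau))=0\qquad\text{for all }F\in\mathcal V. \tag{3}$$

For $p=0,1$, let $\mathcal W_p(\boldsymbol\tau)$ consist of those $F\in\mathcal V$ that vanish to order at least $m_i+p$ at every $\omega_i(\boldsymbol\tau)$. We may assume that these spaces have constant dimensions and holomorphic bases. By (3), the $r$ conditions defining $\mathcal W_0$ are dependent, so $\dim\mathcal W_0\ge n-r+1$.

Differentiate (3) in $\tau_k$ with $F$ fixed, and then take $F\in\mathcal W_0(\boldsymbol\tau)$. This gives
$$\sum_{i=1}^sc_i\,F^{(m_i)}(\omega_i)\,\partial_k\omega_i=0,\qquad k=1,\dots,g. \tag{4}$$
For $i\le g$ we have $\partial_k\omega_i=\delta_{ik}$. So the values $F^{(m_i)}(\omega_i)$ with $i>g$ determine those with $i\le g$, and
$$F\mapsto[F^{(m_i)}(\omega_i)]_{i>g}\quad\text{is injective on }\mathcal W_0/\mathcal W_1. \tag{5}$$
Consequently,
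$$\dim(\mathcal W_0/\mathcal W_1)\le s-g,\qquad \dim\mathcal W_1\ge n-2r+g+1\ge2. \tag{6}$$

**2) The order is $2g$.** Differentiating a family of functions in a parameter lowers the order of a moving zero by at most one. Hence the derivatives of a family in $\mathcal W_1$ lie in $\mathcal W_0$. Lemma 2 gives a family $G\in\mathcal W_1$ such that $\partial_1G,\dots,\partial_gG$ are independent in $\mathcal W_0/\mathcal W_1$. By (6), $g\le s-g$. Since $s\le r\le2g$, we conclude that
$$s=r=2g,\qquad m_i=1\ \text{ for all }i,\qquad n>3g.$$

**3) Each remaining node follows a single generic node.** Put $\sigma_i=\omega_{g+i}$ and $\mathbf J=[\partial_k\sigma_i]_{i,k}\in\mathbb C^{g\times g}$. For a family $F\in\mathcal W_1$, differentiating $F'(\omega_i)=0$ gives
$$(\partial_lF)'(\omega_i)=-F''(\omega_i)\,\partial_l\omega_i. \tag{7}$$
By (5) and (7) with $F=G$, the matrix $\operatorname{diag}(G''(\sigma_i))\,\mathbf J$ is invertible.

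Substituting $\partial_lF\in\mathcal W_0$ into (4) and using (7), we obtain
$$\mathbf D_1(F)=-\mathbf J^\top\mathbf D_2(F)\,\mathbf J, \tag{8}$$
where $\mathbf D_1(F)=\operatorname{diag}(c_kF''(\tau_k))$ and $\mathbf D_2(F)=\operatorname{diag}(c_{g+i}F''(\sigma_i))$. Every member of $\mathcal W_1(\boldsymbol\tau)$ extends to a family, so (8) holds for all of them. In particular $\mathbf D_1(G)$ is invertible, and
$$\mathbf J\,\mathbf D_1(G)^{-1}\mathbf D_1(F)=\mathbf D_2(G)^{-1}\mathbf D_2(F)\,\mathbf J .$$
Entrywise, this says that
$$J_{ik}\ne0\ \Longrightarrow\ \frac{F''(\tau_k)}{G''(\tau_k)}=\frac{F''(\sigma_i)}{G''(\sigma_i)}\quad\text{for all }F\in\mathcal W_1. \tag{9}$$

We may assume that each entry of $\mathbf J$ is either identically zero or nowhere zero. Form a bipartite graph by joining $\tau_k$ to $\sigma_i$ when $J_{ik}\neq0$. Take a connected component containing $b\ge1$ of the $\tau_k$. Let $\mathcal W_2$ consist of those $F\in\mathcal W_1$ for which $F''$ vanishes at all nodes of this component. By (9), $\mathcal W_2$ has codimension one in $\mathcal W_1$. By (6), it is nonzero.

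Now vary only these $b$ parameters. The nodes outside the component stay fixed, while the nodes inside it are triple zeros of every member of $\mathcal W_2$. So the derivatives of a family in $\mathcal W_2$ lie in $\mathcal W_1$. Lemma 2 gives $b\le\dim(\mathcal W_1/\mathcal W_2)=1$.

Thus each row of the invertible matrix $\mathbf J$ has exactly one nonzero entry. After relabeling, $\sigma_k$ is a nonconstant function of $\tau_k$ alone.

**4) A large subspace of $\mathcal V$ does not separate $\tau_1$ from $\sigma_1$.** Define
$$\mathcal L_k(\tau_k)=\operatorname{span}\{\mathbf a(\tau_k),\mathbf a(\sigma_k)\},\qquad \mathbf b_k(\boldsymbol\tau)=c_k\mathbf a(\tau_k)+c_{g+k}\mathbf a(\sigma_k).$$
By (3), $\sum_k\mathbf b_k=\mathbf0$. Fix $\tau_2,\dots,\tau_g$. We claim that, for each $k\ge2$, the vectors $\mathbf b_k$ span at most a line as $\tau_1$ varies.

Otherwise two values $\tau_1,\tilde\tau_1$ give independent vectors $\mathbf b_k$. These remain independent when $\tau_k$ moves in a small disc, so they span $\mathcal L_k(\tau_k)$. For all $\tau_k$ in that disc we then have
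$$\mathbf a(\tau_k)\in\mathcal L_1(\tau_1)+\mathcal L_1(\tilde\tau_1)+\sum_{i\ne1,k}\mathcal L_i(\tau_i).$$
The right side is a fixed space of dimension at most $2g<n$. This contradicts (F2), and proves the claim.

It follows that $\mathbf b_1$ stays in a fixed space of dimension at most $g-1$. The annihilator of that space is a subspace $\mathcal V_1\subseteq\mathcal V$ of dimension $w\ge n-g+1$, and
$$c_1F(\tau_1)+c_{g+1}F(\sigma_1(\tau_1))=0\qquad\text{for all }F\in\mathcal V_1\text{ and all }\tau_1. \tag{10}$$

**5) The residue class.** Regard the members of $\mathcal V$ as Laurent polynomials in $z=e^{j\omega}$. By Lüroth's theorem, the ratios of nonzero members of $\mathcal V_1$ generate a field $\mathbb C(R)$, where $R$ is a rational function of some degree $q\ge1$. By (10), the substitutions $z=e^{j\tau_1}$ and $z=e^{j\sigma_1(\tau_1)}$ agree on this field. They differ on $z$ itself, so $q\ge2$.

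Suppose $R$ has ramification index $e\ge2$ at a point $z_0\ne0,\infty$. The nonzero members of $\mathcal V_1$ have exactly $w$ different vanishing orders at $z_0$, and these are congruent modulo $e$. Each order is at most $n-1$, because the Vandermonde matrix $[d^{\,l}]_{d\in\mathbb E,\ 0\le l<n}$ is invertible. Therefore $2(n-g)\le2(w-1)\le n-1$, which contradicts $n>3g$.

So $R$ ramifies only at $0$ and $\infty$. The Riemann–Hurwitz formula gives $2q-2=(e_0-1)+(e_\infty-1)$, where both indices are at most $q$. Hence both equal $q$, and $\mathbb C(R)=\mathbb C(z^q)$.

Choose a nonzero $F_0\in\mathcal V_1$, and a class $a+q\mathbb Z$ containing one of its exponents. Then $\mathcal V_1\subseteq F_0\,\mathbb C(z^q)$. The projection of $\mathbb C(z)=\bigoplus_{i=0}^{q-1}z^i\mathbb C(z^q)$ onto the summand $z^a\mathbb C(z^q)$ is $\mathbb C(z^q)$-linear and does not annihilate $F_0$. It is therefore injective on $\mathcal V_1$. On $\mathcal V$, it simply retains the exponents in $a+q\mathbb Z$. Hence $|\mathbb E\cap(a+q\mathbb Z)|\ge w\ge n-g+1$, that is, $\beta(\mathbb E)<g$. $\square$

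*Proof of Theorem 1:* Let $n=2P-1$, let $K\le\beta(\mathbb S^\pm)$, and let $\boldsymbol\omega$ be generic. Suppose $\mathbf u$ is feasible and $\operatorname{rank}\mathcal T_N(\mathbf u)\le K$. Lemma 1 gives $t=t_-+t_+$ and an exponential polynomial $\hat f$ of order at most $K-t$ that agrees with $u$ at all but at most $t$ positions. Thus $f=y-\hat f$ vanishes on a set $\mathbb E\subseteq\mathbb S^\pm$ with $|\mathbb E|\ge n-t$.

Suppose $f\neq0$, and let $g$ be the number of source frequencies that are nodes of $f$. Each of the other $K-g$ sources is cancelled by a term of $\hat f$. So the order $r$ of $f$ satisfies
$$r\le g+(K-t)-(K-g)=2g-t,\qquad 2r-g\le3K-2t<|\mathbb E|.$$
Proposition 1 gives $r=2g$, whence $t=0$ and $\mathbb E=\mathbb S^\pm$. It also gives $\beta(\mathbb S^\pm)<g\le K$, a contradiction. Therefore $\hat f=y$. This forces $t=0$, and so $\mathbf u=\mathbf y_{\rm full}$.

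For the converse, choose a class $a+q\mathbb Z$ such that $\mathbb B=\mathbb S^\pm\setminus(a+q\mathbb Z)$ has fewer than $K$ elements. This class and its negative each contain more than half of $\mathbb S^\pm$, so they coincide. Hence $\mathbb B=-\mathbb B$ and $\varepsilon:=e^{2\pi ja/q}=\pm1$.

For real $\mathbf v$, the system $\mathbf A_{\mathbb B}(\boldsymbol\omega)\mathbf v=\mathbf0$ amounts to $|\mathbb B|<K$ real equations, so it has a nonzero solution. Set $x_k=v_k$ if $v_k\ne0$, and $x_k=1$ otherwise. Form a second configuration by moving each source with $v_k\neq0$ to $\omega_k+2\pi/q$ and multiplying its amplitude by $\varepsilon$. The two signals differ by
$$\big(1-\varepsilon e^{2\pi jd/q}\big)\sum_kv_ke^{j\omega_kd}, \tag{11}$$
which vanishes on $\mathbb S^\pm$. If no two of the $\omega_k$ differ by $2\pi/q$, these are two different $K$-source configurations. By (F1), $\boldsymbol\omega$ is unsafe. $\square$

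*Remark (complex amplitudes):* Proposition 1 does not require $\mathbb E$ to be symmetric. For complex $\mathbf x$, replace $\mathcal T_N(\mathbf u)$ by the Hankel matrix of $\mathbf u$ with $\lceil N/2\rceil$ rows. Theorem 1 then holds for $3K<P$, with $\beta(\mathbb S)$ in place of $\beta(\mathbb S^\pm)$. The proof is the same with $n=P$, except that the converse uses complex $\mathbf v$ and $\varepsilon=e^{-2\pi ja/q}$, and needs no symmetry.

## IV. Limits of Nested Array Completion Beyond $M$ Sources

### A. Generic Directions and Arbitrary Amplitudes

***Theorem 2:*** Let $\mathbb S=\mathbb S_{\rm nest}$ and $K<N$.

1) Let $M$ be odd. If $K\le M$, every $\boldsymbol\omega$ is safe [3]. If $K>M$, almost every $\boldsymbol\omega$ is unsafe.

2) Let $M$ be even. If $3K<4M-1$, almost every $\boldsymbol\omega$ is safe. If $3K>4M-1$, there is a nonempty open set of unsafe $\boldsymbol\omega$.

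*Proof:* 1) For odd $M$, every outer position $m(M+1)-1$ is odd. The even elements of $\mathbb S^\pm$ are therefore the $M$ numbers $0,\pm2,\dots,\pm(M-1)$. Construction (11), with $q=2$ and $a=1$, applies whenever $M<K<N$.

2) For even $M$, the set $\mathbb S^\pm$ has $2M-1$ even and $2M$ odd elements. A class with modulus $q\ge3$ misses at least $\lfloor(4M+2)/3\rfloor\ge4M/3$ of the positions $-M,\dots,M$. Thus $\beta(\mathbb S^\pm)\ge4M/3$, and Theorem 1 gives the first assertion.

For the converse, it suffices to take $K=\lceil4M/3\rceil$, since further sources can be added to both members of an ambiguous pair. We first find an even number $Q\le2K$ with the following property:

$(\ast)$ *Modulo $Q$, the set $\mathbb S^\pm$ misses the class $Q/2$ and meets every other class once or twice.*

For $M=2$, we have $\mathbb S^\pm=\{0,\pm1,\pm2,\pm5\}$, and $Q=6$ works. For $M\ge4$, take $Q=2M+4\le2K$. Modulo $Q$, the position $m(M+1)-1$ equals $-(m+1)$ for even $m$, and $M+1-m$ for odd $m$. So the outer positions and their negatives occupy the classes
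$$\pm3,\pm5,\dots,\pm(M+1)\qquad\text{and}\qquad\pm2,\pm4,\dots,\pm(M-2),$$
once each. Together with $-M,\dots,M$, this gives $(\ast)$.

Now consider the map
$$\Phi(\boldsymbol\nu,\mathbf v)=\sum_{i=1}^{2K}v_i\,\mathbf a_{\mathbb S^\pm}(\nu_i)$$
from $\mathbb R^{4K}$ to the conjugate-symmetric vectors, a real space of dimension $4M-1$. Real and complex ranks agree for such vectors.

For $i\le Q$, take $\nu_i=2\pi i/Q$ and $v_i=(-1)^i$. By $(\ast)$, these $Q$ terms sum to zero, and their steering vectors have rank $Q-1$. Together with their derivatives, these steering vectors span all sequences $\phi(d)+d\,\psi(d)$ with $Q$-periodic $\phi$ and $\psi$. No class contains more than two positions, so such sequences take arbitrary values on $\mathbb S^\pm$.

For $i>Q$, take $v_i=0$, and choose each real $\nu_i$ so that it raises the rank of the steering vectors by one. This is possible because $2K-1\le4M-1$. At the resulting point, $\Phi=\mathbf0$, the matrix $\mathbf A_{\mathbb S^\pm}(\boldsymbol\nu)$ has rank $2K-1$, and the differential of $\Phi$ in the first $Q$ pairs $(\nu_i,v_i)$ is surjective.

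By the implicit function theorem, $\Phi^{-1}(\mathbf0)$ is locally a manifold of dimension $4K-(4M-1)\ge K+1$, on which the $v_i$ with $i>Q$ can be varied freely. Move to a nearby point of it at which all $v_i\ne0$. There, the differential of the projection $(\boldsymbol\nu,\mathbf v)\mapsto\boldsymbol\nu$ has kernel
$$\{(\mathbf0,\dot{\mathbf v}):\mathbf A_{\mathbb S^\pm}(\boldsymbol\nu)\dot{\mathbf v}=\mathbf0\},$$
which has dimension at most one. Hence some $K$ of the frequencies have independent differentials, and so they range over an open set.

Take these $K$ terms as the sources. The other $K$ terms, with their signs reversed, give the same measurements. By (F1), all directions in this open set are unsafe. $\square$

Each failure in Theorems 1 and 2 is caused by a second physical configuration. No other completion method can therefore avoid it.

### B. Arbitrary Directions and Generic Amplitudes

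The next result shows that bad amplitudes are exceptional for every $\boldsymbol\omega$, up to the limit set by counting parameters. The last part of its proof adapts the classical trisecant lemma [14].

***Theorem 3:*** Let $\mathbb S=\mathbb S_{\rm nest}$. If $K\le2M-1$, then for every $\boldsymbol\omega$, (P1) succeeds for almost every $\mathbf x$. Conversely, if $2M\le K<N$, then (P1) fails for almost every $(\boldsymbol\omega,\mathbf x)$.

*Proof:* Let $K\le2M-1$, so that $n=4M-1\ge2K+1$. Fix $\boldsymbol\omega$, and suppose that the bad amplitude vectors do not form a null set. They are then Zariski dense in $\mathbb C^K$.

For each bad $\mathbf x$, Lemma 1 gives an exponential polynomial $\hat f\ne y$ of order at most $K-t$ that agrees with $y$ on a set $\mathbb E\subseteq\mathbb S^\pm$ with $|\mathbb E|\ge n-t$. The set $\mathbb E$ contains $-M,\dots,M$, because $N-1-t\ge M^2-M\ge M$.

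There are finitely many choices of $t$, $\mathbb E$ and the multiplicities of $\hat f$, so one choice occurs for a Zariski-dense set of $\mathbf x$. By (F1), the condition $\hat f\ne y$ is Zariski open. By (F3), we may therefore take $\hat f\neq y$ to depend holomorphically on $\mathbf x$ in a polydisc.

After shrinking the polydisc, the map from $\mathbf x$ to the nodes of $\hat f$ has constant rank $b\le K-t$. Then $b$ nodes $\sigma_1,\dots,\sigma_b$ vary freely, and the others are functions of them. We may also assume that each node either equals some $\omega_k$ identically or never equals any of them.

Work in $\mathbb C^{\mathbb E}$. Let $\mathcal A$ be the span of the $\mathbf a(\omega_k)$, which has dimension $K$ by (F1). Let $\mathcal B$ be the span of the vectors $\mathbf a^{(l)}(\sigma)$, where $\sigma$ is a node of $\hat f$ and $l$ is less than its multiplicity.

A fiber of the node map has dimension $K-b$, and $\mathbf x\mapsto\mathbf A_{\mathbb E}(\boldsymbol\omega)\mathbf x$ embeds it in $\mathcal A\cap\mathcal B$. Hence $\dim(\mathcal A+\mathcal B)\le K+b-t$. On the other hand, by (F2) we may assume that
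$$\mathcal C=\mathcal A+\operatorname{span}\{\mathbf a(\sigma_1),\dots,\mathbf a(\sigma_b)\}\subseteq\mathcal A+\mathcal B$$
has dimension $K+b$. So $t=0$ and $\mathcal B\subseteq\mathcal C$.

If all nodes of $\hat f$ were simple and belonged to $\{\omega_k\}\cup\{\sigma_1,\dots,\sigma_b\}$, then linear independence would give $\hat f=y$. So one of the following three cases occurs. In each of them $b\le K-1$, and thus $K+b+2\le n$.

1) *Some $\omega_k$ is a multiple node.* Then $\mathbf a'(\omega_k)\in\mathcal C$. But $\mathbf a'(\omega_k)\notin\mathcal A$ by (F1). This contradicts (F2), applied to $\mathcal A+\mathbb C\,\mathbf a'(\omega_k)$.

2) *Some $\sigma_i$ with $i\le b$ is a multiple node.* Then $\mathbf a'(\sigma_i)\in\mathcal C$, which contradicts (F2).

3) *There is a further node $\sigma$.* Write $\mathbf a(\sigma)\equiv\sum_{i\le b}\gamma_i\mathbf a(\sigma_i)$ modulo $\mathcal A$, with holomorphic $\gamma_i$. Since $K+2\le2M+1$, any $K+2$ distinct steering vectors are independent by (F1). So at least two coefficients, say $\gamma_1$ and $\gamma_2$, are nonzero. Differentiating in $\sigma_i$ gives
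$$\gamma_i\,\mathbf a'(\sigma_i)\equiv\frac{\partial\sigma}{\partial\sigma_i}\,\mathbf a'(\sigma)\pmod{\mathcal C},\qquad i=1,2 .$$
Thus $\mathbf a'(\sigma_1)$ and $\mathbf a'(\sigma_2)$ are dependent modulo $\mathcal C$, which again contradicts (F2).

For the converse, the measurements define a real-analytic map from $\mathbb R^{2K}$ to $\mathbb R^{4M-1}$. Outside a null set its rank is locally constant, and its fibers there have positive dimension because $2K>4M-1$. Nearby points of a fiber are different configurations with the same measurements, and (F1) applies. $\square$

Theorem 3 cannot be obtained from a Jacobian test. For $K=M+1$ and the directions $\omega_k=2\pi k/(M+1)$ used in [3], we have $\sum_k\mathbf a'_{\mathbb S_{\rm nest}}(\omega_k)=\mathbf0$. The Jacobian of the measurements is then rank deficient for every $\mathbf x$, yet (P1) succeeds for almost every $\mathbf x$.

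## V. Examples

Since the results concern exact uniqueness, we illustrate them with closed-form examples rather than simulations.

*1) Bad amplitudes for odd $M$.* Take any $K=M+1$ frequencies that are distinct modulo $\pi$, and set
$$x_k=\prod_{i\ne k}\frac1{\sin(\omega_k-\omega_i)}.$$
Lagrange interpolation at the points $e^{2j\omega_k}$ shows that $y(d)=0$ for all even $d$ with $|d|\le M-1$. The nested array therefore cannot distinguish $(\boldsymbol\omega,\mathbf x)$ from $(\boldsymbol\omega+\pi,-\mathbf x)$. With 62 sensors, almost every set of 32 directions is unsafe. With 60 sensors, Theorem 2 shows that almost every set of 39 directions is safe.

*2) Coprime arrays.* Let $A<B<2A$ be odd primes, and let $\mathbb S=\{Am\}_{m=0}^{B-1}\cup\{Bm\}_{m=0}^{A-1}$, so that $P=A+B-1$. The sequence $(1-e^{2\pi jd/A})(1-e^{2\pi jd/B})$ vanishes on $\mathbb S$. So the worst-case guarantee already fails for two sources.

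A class containing more than half of $\mathbb S^\pm$ is symmetric, so it consists of odd numbers or of multiples of a prime. Any such class misses at least $\min\{2A-2,P-1\}\ge(2P-2)/3$ positions. By Theorem 1, almost every $\boldsymbol\omega$ is safe whenever $3K<2P-1$.

*3) Theorem 1 is false at $3K=2P-1$.* Let $\mathbb S=\{0,1,2,3,4,6,7,10\}$ and $K=5$. Here $P=8$ and $\beta(\mathbb S^\pm)=6$. Let $H$ be a real trigonometric polynomial close to $\cos5\omega$ that contains only the harmonics $1,2,5$. It has ten simple real zeros $\nu_i$. Put
$$f(d)=\sum_{i=1}^{10}\frac{e^{j\nu_id}}{H'(\nu_i)}.$$
By partial fractions, $f(d)=0$ for $0\le d\le4$. For $d\ge5$, $f(d)$ is proportional to the coefficient of $w^{d-5}$ in the reciprocal of a polynomial in $w$ with exponents $0,3,4,6,7,10$. The coefficients of $w$, $w^2$ and $w^5$ vanish, so $f=0$ on $\mathbb S$.

The zeros determine $H$ up to scale, so they form a five-dimensional family. Some five of them therefore range over an open set, and these directions are unsafe.

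## VI. Conclusion

For one noiseless snapshot with real amplitudes and $3K<2P-1$, a single count of sensor positions, $\beta(\mathbb S^\pm)$, decides whether generic directions are recovered for all amplitudes. For the nested array, generic directions raise the worst-case limit from $M$ to about $4M/3$ when $M$ is even, and do not raise it when $M$ is odd. Generic amplitudes raise it to $2M-1$ for every set of directions.

For even $M$, the first limit is exactly $\lceil4M/3\rceil-1$ unless $M\equiv4\pmod6$. In that case we have shown only that it equals this number or one less. Our results concern the minimizer of (P1), and give neither a noise bound nor an efficient algorithm for $K>M$.

## References

[1] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, no. 8, pp. 4167–4181, 2010.

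[2] P. P. Vaidyanathan and P. Pal, "Sparse sensing with co-prime samplers and arrays," *IEEE Trans. Signal Process.*, vol. 59, no. 2, pp. 573–586, 2011.

[3] P. Sarangi, M. C. Hücümenoğlu, and P. Pal, "Single-snapshot nested virtual array completion: Necessary and sufficient conditions," *IEEE Signal Process. Lett.*, vol. 29, pp. 2113–2117, 2022.

[4] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, pp. 996–1000, 1989.

[5] Z. Yang, J. Li, P. Stoica, and L. Xie, "Sparse methods for direction-of-arrival estimation," arXiv:1609.09596, 2016.

[6] A. Manikas and C. Proukakis, "Modeling and estimation of ambiguities in linear arrays," *IEEE Trans. Signal Process.*, vol. 46, no. 8, pp. 2166–2179, 1998.

[7] F. Matter, T. Fischer, M. Pesavento, and M. E. Pfetsch, "Ambiguities in direction-of-arrival estimation with linear arrays," arXiv:2110.10756, 2021.

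[8] M. Pesavento, "Ambiguity analysis and design of sparse arrays via generalized Vandermonde rank conditions," arXiv:2606.00360, 2026.

[9] R. Rajamäki, M. C. Hücümenoğlu, P. Sarangi, and P. Pal, "Effect of beampattern on matrix completion with sparse arrays," arXiv:2401.06494, 2024.

[10] L. Chiantini and C. Ciliberto, "On the concept of $k$-secant order of a variety," *J. London Math. Soc.*, vol. 73, no. 2, pp. 436–454, 2006.

[11] M. Coppens and G. Martens, "Secant spaces and Clifford's theorem," *Compositio Math.*, vol. 78, no. 2, pp. 193–212, 1991.

[12] M. Aprodu and E. Sernesi, "Excess dimension for secant loci in symmetric products of curves," arXiv:1506.05281, 2015.

[13] A. Bajravani, "A note on the variety of secant loci," arXiv:1510.05413, 2015.

[14] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, vol. I. New York: Springer, 1985.

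[15] G. Heinig and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*. Basel: Birkhäuser, 1984.
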